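\documentclass[a4paper]{article}
\usepackage{amssymb, amsthm, amsmath}
\usepackage{dsfont}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\I}{\mathds{1}}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\epsilon}
\newcommand{\lV}{\underline{V}}
\newcommand{\uV}{\overline{V}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\SDG}{\operatorname{SDG}}
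\newcommand{\GDG}{\operatorname{GDG}}

\title{On Dynkin Games with Unordered Payoffs\\ and Limited Randomisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A zero-sum Dynkin game with unordered payoffs has a value if each player can draw a uniform random variable, but it may have none in pure strategies. We ask how much randomness is needed for all subgames to have a value. We work in continuous time, with a finite horizon and c\`adl\`ag payoffs of integrable supremum, and attach to each player a threshold in $[0,1]$ which is computed from standard Dynkin games. A geometric random variable is enough for a player if and only if its ratio reaches his threshold. Randomising over a bounded number of dates gives all subgames a value only if pure strategies already do. For bounded payoffs, the $n$-th root of the largest duality gap left by $n$ dates converges to the larger threshold. When each player weakly prefers being stopped to stopping first, with an arbitrary payoff for ties, we find all adequate sources of randomness and their least entropy.
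\end{abstract}

\section{Introduction}\label{sec:intro}

In a \emph{Dynkin game} \cite{dynkin}, two players choose when to stop. The min-player pays the max-player $X$ if the max-player stops first, $Y$ if the min-player does, and $Z$ in case of a tie. If $X\le Z\le Y$, the continuous-time game has a value in pure strategies, by Lepeltier and Maingueneau \cite{lm}. For unordered payoffs there are two kinds of results. With unlimited randomisation the value exists: see Rosenberg, Solan and Vieille \cite{rsv} for discrete time, Touzi and Vieille \cite{tv} and Laraki and Solan \cite{ls} for continuous time, and Christensen and Lindensj\"o \cite{cl} for Markovian strategies. With no randomisation, Guo \cite{guo} proved that all subgames have a value if and only if
\begin{equation}\label{eq:guo}
X\wedge Y\le V\le X\vee Y,
\end{equation}
where $V$ is the value of the ordered game with barriers $X\wedge Z$ and $Y\vee Z$.

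Suppose that \eqref{eq:guo} fails. How much randomness does it take to restore the value in all subgames? The strategies of \cite{ls} use a uniform variable, which has infinite entropy. One may hope that a coin or a die would do.

We answer this question in continuous time, for a finite horizon and c\`adl\`ag payoffs with integrable supremum. We embed \eqref{eq:guo} in a family of conditions indexed by $(\alpha,\beta)\in[0,1]^2$, which hold exactly on a rectangle $[\alpha^*,1]\times[\beta^*,1]$. The main result, Theorem \ref{thm:main}, shows that the corner of this rectangle measures the randomness that the players need.
\begin{itemize}
\item Geometric variables with ratios $\alpha$ and $\beta$ give all subgames a value if and only if $\alpha\ge\alpha^*$ and $\beta\ge\beta^*$. Coins, dice and Poisson variables do so only if pure strategies already do.
\item Let each player randomise over at most $n$ dates along each path, with dates and probabilities chosen adaptively. If the payoffs are bounded, the largest duality gap $\Delta_n$ over all subgames satisfies $\Delta_n^{1/n}\to\alpha^*\vee\beta^*$.
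\item Let $X\le Y$, with $Z$ arbitrary. Then any source of randomness is adequate or not according to a single number computed from its atoms. The least entropy that suffices for the max-player is that of the geometric law with ratio $\alpha^*$, and is infinite if $\alpha^*=1$.
\end{itemize}
Without $X\le Y$, our necessary and sufficient conditions differ for certain irregular sources. Remark \ref{rem:irregular} shows that the thresholds alone cannot decide those cases.

The closest earlier results are the two extreme cases, namely \cite[Theorem 3.15(i)]{guo} and the theorem of \cite{ls}. The latter holds under weaker path assumptions than ours. Our barriers interpolate between those of \cite{guo} and those of the associated game in \cite{cl}. Our sufficiency proof uses the idea, taken from \cite{ls}, of spreading a stopping decision over a short interval, and adds a choice of the order in which the outcomes are used. The main work lies in the necessity proof, since the value need not be a semimartingale and $X-Y$ may change sign infinitely often. Restrictions on support size or entropy have been studied for matrix games and their repetitions, for example in \cite{gv,ly,no,vg}. We do not use those results.

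Section \ref{sec:restricted} defines the restricted games and recalls the standard theory. Section \ref{sec:general} introduces the thresholds, proves sufficiency and necessity, and ends with the main theorem. We study only the existence of the value, and not that of exact saddle points.

\section{Restricted Dynkin Games}\label{sec:restricted}

Fix $T<\infty$ and a probability space with a filtration $(\F_t)_{t\in[0,T]}$ satisfying the usual conditions. Let $\T_{[t,T]}$ be the set of stopping times with values in $[t,T]$, and set $\inf\emptyset=T$. Throughout, $X,Y,Z$ are adapted c\`adl\`ag processes such that $X_T=Y_T=Z_T$ and
\[
\xi:=1+\sup_{t\le T}\big(|X_t|+|Y_t|+|Z_t|\big)
\]
is integrable. If the max-player stops at $\tau$ and the min-player at $\si$, the payoff is
\begin{equation}\label{eq:R}
R(\tau,\si)=\I_{\{\tau<\si\}}X_\tau+\I_{\{\si<\tau\}}Y_\si+\I_{\{\tau=\si\}}Z_\tau .
\end{equation}
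Replacing $(X,Y,Z)$ by $(-Y,-X,-Z)$ exchanges the players and preserves the condition $X\le Y$. This is the \emph{symmetry} used below.

\subsection{Randomisation Devices}

\begin{definition}
A \emph{device} is a Borel probability measure $\mu$ on $[0,1]$. A \emph{mixed strategy} consists of a device and a map $\tau:[0,1]\times\Omega\to[0,T]$ such that $\{\tau\le s\}\in\mathcal B([0,1])\otimes\F_s$ for all $s$. For mixed strategies $\tau,\si$ with devices $\mu,\nu$, we set
\[
\bar R(\tau,\si):=\iint R\big(\tau(a),\si(b)\big)\,\mu(da)\,\nu(db).
\]
\end{definition}

The player privately draws $a$ from $\mu$ and then uses the stopping time $\tau(a)$. Laws on the integers are regarded as devices by relabelling their outcomes.

Let $a_1,a_2,\dots$ be the atoms of $\mu$, listed so that their masses satisfy $p_1\ge p_2\ge\cdots$. If there are finitely many, we continue the sequence $(p_i)$ with zeros. Put $r_0:=1$ and $r_i:=1-p_1-\dots-p_i$.

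\begin{definition}
With the convention $0/0=0$, the \emph{thickness} and the \emph{asymptotic thickness} of $\mu$ are
\[
\theta(\mu):=\inf_{i\ge1}\frac{r_i}{r_{i-1}},\qquad
\theta_\infty(\mu):=\liminf_{i\to\infty}\frac{r_i}{r_{i-1}}.
\]
The device is \emph{regular} if they are equal. Its \emph{defect} at level $\alpha\in[0,1]$ is
\[
c_\alpha(\mu):=\sup_{i\ge1}\,(\alpha r_{i-1}-r_i)^+ .
\]
\end{definition}

Note that $c_\alpha(\mu)=0$ if and only if $\theta(\mu)\ge\alpha$. Finitely supported laws and Poisson laws are regular with thickness $0$. The geometric law $p_i=(1-q)q^{i-1}$ with ratio $q\in[0,1)$ is regular with thickness $q$. Atomless laws are regular with thickness $1$.

The entropy of a purely atomic device is $H(\mu):=-\sum_ip_i\log p_i$. For other devices we set $H(\mu):=\infty$. The geometric law with ratio $q$ has entropy
\[
g(q):=-\log(1-q)-\frac{q}{1-q}\log q .
\]
We put $g(0)=0$ and $g(1)=\infty$. Then $g:[0,1]\to[0,\infty]$ is continuous, and it is strictly increasing because $g'(q)=-(1-q)^{-2}\log q$.

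\begin{lemma}\label{lem:devices}
(i) For $\alpha\in[0,1]$ and $n\ge1$, there is a device $\mu$ carried by at most $n$ points such that
\[
c_\alpha(\mu)=b_n(\alpha):=\frac{\alpha^n}{1+\alpha+\dots+\alpha^{n-1}} .
\]
(ii) If $\alpha\in(0,1)$ and $0\le h<g(\alpha)$, there is $c>0$ such that $c_\alpha(\mu)>c$ whenever $H(\mu)\le h$.
\end{lemma}

\begin{proof}
(i) Take $p_i=\alpha^{i-1}/(1+\dots+\alpha^{n-1})$ for $i\le n$. Then $\alpha r_{i-1}-r_i=b_n(\alpha)$ for each $i\le n$.

\noindent(ii) Choose $q\in(0,\alpha)$ with $g(q)>h$, and let $H(\mu)\le h$. Then $\mu$ is purely atomic, so $r_i\to0$. If $p_i>0$, we have
\[
p_i\,g(r_i/r_{i-1})=-p_i\log p_i-r_i\log r_i+r_{i-1}\log r_{i-1}.
\]
Summing gives $H(\mu)=\sum_ip_i\,g(r_i/r_{i-1})$. Hence there is a first index $i$ with $r_i<qr_{i-1}$, and the terms preceding it give $h\ge(1-r_{i-1})g(q)$. It follows that
\[
c_\alpha(\mu)>(\alpha-q)\,r_{i-1}\ge(\alpha-q)\big(1-h/g(q)\big)>0.\qedhere
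\]
\end{proof}

\begin{definition}
By a \emph{class} we mean one of the following sets of mixed strategies:
\begin{itemize}
\item $\cM_\mu$, the strategies with a given device $\mu$;
\item $\cN_n$, the strategies such that, for almost every $\omega$, the law of $\tau(\cdot,\omega)$ under the device is carried by at most $n$ dates;
\item $\cE_h$, the strategies whose device has entropy at most $h$, where $0\le h<\infty$.
\end{itemize}
The \emph{general Dynkin game} $\GDG_t(\cC,\cC')$ has payoff $\E(\bar R(\tau,\si)\,|\,\F_t)$, where the players choose $\tau\in\cC$ and $\si\in\cC'$ with $\tau,\si\ge t$.
\end{definition}

In $\cN_n$ the device may be atomless, so the probabilities of the $n$ dates may depend on the observed history. Every class contains the pure stopping times. By Fubini's theorem, mixing does not improve the reply to a given strategy. The lower and upper values of $\GDG_t(\cC,\cC')$ are therefore
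\begin{align*}
\lV_t(\cC)&=\esssup_{\tau\in\cC,\ \tau\ge t}\ \essinf_{\si\in\T_{[t,T]}}\E\big(\bar R(\tau,\si)\,|\,\F_t\big),\\
\uV_t(\cC')&=\essinf_{\si\in\cC',\ \si\ge t}\ \esssup_{\tau\in\T_{[t,T]}}\E\big(\bar R(\tau,\si)\,|\,\F_t\big).
\end{align*}
The game has a \emph{value} if they agree almost surely.

\subsection{Standard Dynkin Game}

Let $S$ and $A$ be adapted right-continuous processes, with $S$ dominated by an integrable variable. We call $S$ a submartingale on a stochastic interval $[\rho,\rho']$ if $\E S_\pi\le\E S_{\pi'}$ for all stopping times $\rho\le\pi\le\pi'\le\rho'$. Equivalently, $S_\pi\le\E(S_{\pi'}\,|\,\F_\pi)$ for all such times.

\begin{definition}
The process $S$ is a \emph{submartingale off $A$} if, for every stopping time $\rho$ and every $\ep>0$, it is a submartingale on $[\rho,\rho^\ep]$, where
\[
\rho^\ep:=\inf\{s\ge\rho: S_s\le A_s+\ep\}.
\]
It is a \emph{supermartingale off $B$} if $-S$ is a submartingale off $-B$.
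\end{definition}

A submartingale off $A$ is also a submartingale off any larger process. The property is also stable under uniform limits.

\begin{lemma}\label{lem:stable}
Let $S^k$ be a submartingale off $A^k$ for each $k$, with all $S^k$ dominated by one integrable variable. If $S^k\to S$ and $A^k\to A$ uniformly on $[0,T]$ almost surely, then $S$ is a submartingale off $A$.
\end{lemma}

\begin{proof}
Let $\rho\le\pi\le\pi'\le\rho^\ep$ and $\rho_k:=\inf\{s\ge\rho:S^k_s\le A^k_s+\ep/2\}$. Almost surely, $\rho_k\ge\rho^\ep$ for all large $k$. Apply dominated convergence to $\E S^k_{\pi\wedge\rho_k}\le\E S^k_{\pi'\wedge\rho_k}$.
\end{proof}

For $A\le C\le B$, the \emph{standard Dynkin game} $\SDG(A,B,C)$ is the game in pure strategies with $(A,B,C)$ in place of $(X,Y,Z)$ in \eqref{eq:R}. The next theorem is the only result on Dynkin games that we use. It is due to Lepeltier and Maingueneau \cite{lm}; see also \cite[Section 3.1]{guo}.

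\begin{theorem}\label{thm:lm}
Let $A\le B$ be adapted c\`adl\`ag processes, dominated by an integrable variable, with $A_T=B_T$. There is a unique adapted right-continuous process $S=S(A,B)$ such that $A\le S\le B$, $S$ is a submartingale off $A$, and $S$ is a supermartingale off $B$. It is the value process of $\SDG(A,B,C)$ for every adapted c\`adl\`ag $C$ with $A\le C\le B$.
\end{theorem}

\begin{proof}
For bounded barriers, \cite{lm} shows that the value process has a right-continuous version with these properties. In general, truncate the barriers at $\pm k$ and let $S^k$ be the resulting values. If $\xi'$ dominates the barriers and $k'\ge k$, then $|S^k_t-S^{k'}_t|\le\E((\xi'-k)^+\,|\,\F_t)$. By Doob's inequality and monotonicity in $k$, the right side tends to zero uniformly in $t$, almost surely. Lemma \ref{lem:stable} applies to the limit of $S^k$.

Finally, let $S$ have the stated properties and take $\rho=t$. Stopping at $\rho^\ep$ pays the max-player at least $S_{\rho^\ep\wedge\si}-\ep$ against any $\si\ge t$, so it guarantees $S_t-\ep$. By symmetry $S_t$ is the value, and uniqueness follows.
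\end{proof}

\section{General Dynkin Game}\label{sec:general}

We now seek the classes $\cC,\cC'$ with the following property:
\begin{equation}\label{eq:property}
\textit{the game $\GDG_t(\cC,\cC')$ has a value for every $t\in[0,T]$.}
\end{equation}
We will use the processes
\[
M:=X\wedge Y,\qquad G:=|X-Y|,\qquad D:=\max\{X,Y,Z\}-\min\{X,Y,Z\},
\]
and the random variable $D^*:=\sup_{t\le T}D_t$.

To motivate the next definition, freeze the payoffs at a point where $Z<M$, so that $D=M-Z+G$. The max-player wants to stop there while avoiding a tie. He can give each outcome of his device its own date. If $X\le Y$ he uses the atoms in decreasing order of mass, and otherwise in the reverse order. An opponent who stops at the date of $a_i$ pays $Z$ with probability $p_i$, pays $X\vee Y$ with probability $r_i$, and pays $M$ otherwise. The expected payment is
\begin{equation}\label{eq:frozen}
M-p_i(M-Z)+r_iG=M-r_{i-1}(M-Z-\alpha D)-(\alpha r_{i-1}-r_i)D
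\end{equation}
for any $\alpha$. So a device of thickness $\alpha$ secures $M$ as soon as $Z+\alpha D\ge M$. This suggests adding $\alpha D$ to the tie payoff in the lower barrier of \cite{guo}.

\begin{definition}\label{def:V}
For $\alpha,\beta\in[0,1]$, set
\[
L^\alpha:=X\wedge(Y\vee Z)\wedge(Z+\alpha D),\qquad
U^\beta:=Y\vee(X\wedge Z)\vee(Z-\beta D).
\]
Define $V^{\alpha,\beta}:=S(L^\alpha,U^\beta)$ and $W:=V^{1,1}$.
\end{definition}

Theorem \ref{thm:lm} applies because
\[
X\wedge Z=L^0\le L^\alpha\le L^1=X\wedge(Y\vee Z)\le Y\vee(X\wedge Z)=U^1\le U^\beta\le U^0=Y\vee Z .
\]
If $Z\ge M$, then $L^\alpha=X\wedge Z$ for every $\alpha$. If $Z<M$, then $L^1=M$. Together with symmetry, this gives
\begin{equation}\label{eq:barriers}
L^1-L^\alpha=(M-Z-\alpha D)^+,\qquad L^1=L^\alpha\vee M,\qquad U^1=U^\beta\wedge(X\vee Y).
\end{equation}

\begin{assumption}\label{ass}
The pair $(\alpha,\beta)\in[0,1]^2$ is such that, for all $t\in[0,T]$,
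\[
X_t\wedge Y_t\le V^{\alpha,\beta}_t\le X_t\vee Y_t\quad\text{a.s.}
\]
\end{assumption}

For $(0,0)$ this is condition \eqref{eq:guo}. For $(1,1)$ it always holds, by \eqref{eq:barriers}. The next lemma shows that it splits into one condition for each player.

\begin{lemma}\label{lem:thresholds}
There are numbers $\alpha^*,\beta^*\in[0,1]$ with the following properties.

\noindent(i) $W$ is a submartingale off $L^\alpha$ if and only if $\alpha\ge\alpha^*$. It is a supermartingale off $U^\beta$ if and only if $\beta\ge\beta^*$.

\noindent(ii) Assumption \ref{ass} holds if and only if $\alpha\ge\alpha^*$ and $\beta\ge\beta^*$. In that case $V^{\alpha,\beta}=W$.
\end{lemma}

\begin{proof}
(i) Consider the set of $\alpha$ for which $W$ is a submartingale off $L^\alpha$. It contains $1$, and it is an interval because $L^\alpha$ increases with $\alpha$. It is closed by Lemma \ref{lem:stable}, since $|L^\alpha-L^{\alpha'}|\le|\alpha-\alpha'|\xi$. The second claim is symmetric.

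\noindent(ii) By (i) and uniqueness in Theorem \ref{thm:lm}, $V^{\alpha,\beta}=W$ if and only if $\alpha\ge\alpha^*$ and $\beta\ge\beta^*$. This equality implies Assumption \ref{ass}. Conversely, the assumption, right-continuity and \eqref{eq:barriers} give $L^1\le V^{\alpha,\beta}\le U^1$. Moreover, $V^{\alpha,\beta}$ is a submartingale off $L^1\ge L^\alpha$ and a supermartingale off $U^1\le U^\beta$. By uniqueness it equals $W$.
\end{proof}

We call $\alpha^*$ and $\beta^*$ the \emph{thresholds} of the game. They have an explicit form when $W$ has a continuous drift.

\begin{proposition}\label{prop:formula}
Suppose that $W=N+F^+-F^-$, where $N$ is a martingale and $F^\pm$ are continuous, adapted, integrable, increasing processes with $dF^+$ and $dF^-$ mutually singular. Then
\[
\alpha^*=\Big\|\frac{(X\wedge Y-Z)^+}{D}\Big\|_{L^\infty(d\P\,dF^-)},\qquad
\beta^*=\Big\|\frac{(Z-X\vee Y)^+}{D}\Big\|_{L^\infty(d\P\,dF^+)}.
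\]
\end{proposition}

\begin{proof}
By uniqueness of the Doob--Meyer decomposition, $W$ is a submartingale on a stochastic interval if and only if $dF^-$ does not charge it. Consider the intervals $(\rho,\rho^\ep)$ for the pair $(W,L^\alpha)$. They lie in $\{W>L^\alpha\}$. By right-continuity, those with constant rational $\rho$ and rational $\ep$ cover this set up to countably many dates on each path. As $F^-$ is continuous, $\alpha\ge\alpha^*$ is therefore equivalent to $W=L^\alpha$ almost everywhere for $d\P\,dF^-$. This equality holds for $\alpha=1$. By \eqref{eq:barriers}, it holds for $\alpha$ if and only if $M-Z\le\alpha D$ almost everywhere. The formula for $\beta^*$ is symmetric.
\end{proof}

\begin{example}\label{ex:constant}
Let the filtration be trivial and $0\le w<\lambda\le1$. On $[0,T)$, let $Z=0$ and let $(X,Y)$ be constant, equal to either $(\lambda,1)$ or $(1,\lambda)$. Let the terminal payoff be $w$. On $[0,T)$ we have $L^\alpha=\alpha\wedge\lambda$, $U^\beta=Y$ and $V^{\alpha,\beta}=(\alpha\wedge\lambda)\vee w$. Hence $\alpha^*=\lambda$ and $\beta^*=0$.
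\end{example}

\subsection{Sufficiency of Assumption \ref{ass}}

We first turn the computation \eqref{eq:frozen} into a strategy.

\begin{proposition}\label{prop:suff}
Let $\alpha\in[\alpha^*,1]$, let $\mu$ be a device, $\rho$ a stopping time and $\ep>0$. There are $\tau\in\cM_\mu$ with $\tau\ge\rho$ and a random variable $\eta\ge0$ with $\E\eta\le2\ep$ such that, for every stopping time $\si\ge\rho$,
\[
\E\big(\bar R(\tau,\si)\,|\,\F_\rho\big)\ge W_\rho-\E\big(c_\alpha(\mu)D^*+\eta\,|\,\F_\rho\big).
\]
\end{proposition}

\begin{proof}
Let $\pi:=\inf\{s\ge\rho:W_s\le L^\alpha_s+\ep\}$. Then $W$ is a submartingale on $[\rho,\pi]$ by Lemma \ref{lem:thresholds}, and $W_\pi\le L^\alpha_\pi+\ep$ by right-continuity. For a constant $\delta>0$, put $\chi:=\delta\wedge(T-\pi)$ and
\[
\eta:=\ep+\sup_{\pi\le s\le\pi+\chi}\max\big\{|X_s-X_\pi|,|Y_s-Y_\pi|,|Z_s-Z_\pi|\big\}.
\]
By dominated convergence, we can choose $\delta$ so that $\E\eta\le2\ep$.

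Define a Borel injection $\phi:[0,1]\to(0,1)$ by $\phi(a_i)=(1-2^{-i})/2$ at the atoms and $\phi(a)=(a+2)/4$ elsewhere. Then $\mu(\phi>\phi(a_i))=r_i$. Set
\[
\tau(a):=\begin{cases}
\pi&\text{if }Z_\pi\ge M_\pi,\\
\pi+\chi\,\phi(a)&\text{if }Z_\pi<M_\pi\text{ and }X_\pi\le Y_\pi,\\
\pi+\chi\,(1-\phi(a))&\text{if }Z_\pi<M_\pi\text{ and }X_\pi>Y_\pi.
\end{cases}
\]
This is a mixed strategy, because $\tau\ge\pi$ and $\tau$ is $\mathcal B([0,1])\otimes\F_\pi$-measurable. By the submartingale property, it suffices to prove the pathwise bound
\begin{equation}\label{eq:pathwise}
\bar R(\tau,\si)\ge W_{\pi\wedge\si}-c_\alpha(\mu)D^*-\eta .
\end{equation}
We distinguish three cases.

\noindent(a) On $\{\si<\pi\}$, the payoff is $Y_\si$. If $W_\si>Y_\si$, then $W_\si\le U^1_\si$ forces $W_\si\le X_\si\wedge Z_\si\le L^\alpha_\si$, which contradicts $\si<\pi$. Hence $Y_\si\ge W_\si$.

\noindent(b) On $\{\si\ge\pi,\ Z_\pi\ge M_\pi\}$, the payoff is at least $X_\pi\wedge Z_\pi=L^\alpha_\pi\ge W_\pi-\ep$.

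\noindent(c) On $\{\si\ge\pi,\ Z_\pi<M_\pi\}$, we have $\pi<T$, so $a\mapsto\tau(a)$ is injective. The game ends in $[\pi,\pi+\chi]$. Thus freezing $X,Y,Z$ at time $\pi$ changes the payoff by at most $\eta-\ep$. If $\mu(\tau=\si)=0$, the frozen payoff is at least $M_\pi\ge L^\alpha_\pi$. Otherwise $\si=\tau(a_i)$ for some $i$, and the frozen payoff is \eqref{eq:frozen} evaluated at $\pi$. By \eqref{eq:barriers}, this is at least
\[
M_\pi-(M_\pi-Z_\pi-\alpha D_\pi)^+-c_\alpha(\mu)D_\pi=L^\alpha_\pi-c_\alpha(\mu)D_\pi .
\]
Since $L^\alpha_\pi\ge W_\pi-\ep$, we again obtain \eqref{eq:pathwise}.
\end{proof}

An atomless device has zero defect at every level. By symmetry, for every stopping time $\rho$ there are thus a mixed strategy $\hat\si\ge\rho$ and a variable $\eta\ge0$ of arbitrarily small mean such that
\begin{equation}\label{eq:hold}
\E\big(\bar R(\tau,\hat\si)\,|\,\F_\rho\big)\le W_\rho+\E(\eta\,|\,\F_\rho)\quad\text{for all stopping times }\tau\ge\rho.
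\end{equation}
So $W$ is the value under unlimited randomisation found in \cite{ls}. For all classes we have
\begin{equation}\label{eq:sandwich}
\lV_t(\cC)\le W_t\le\uV_t(\cC').
\end{equation}
Letting $\ep\to0$ in Proposition \ref{prop:suff} also gives
\begin{equation}\label{eq:upper}
W_t-\lV_t(\cM_\mu)\le c_{\alpha^*}(\mu)\,\E(D^*\,|\,\F_t).
\end{equation}

\subsection{Necessity of Assumption \ref{ass}}

We now bound from below the max-player's \emph{loss}
\[
\Lambda(\cC):=\sup_{t\in[0,T]}\big\|W_t-\lV_t(\cC)\big\|_\infty .
\]
In the next three lemmas we fix $0<\alpha<\alpha^*$ and write $\kappa:=\alpha/(1-\alpha)$. The first finds a subgame in which both ties and waiting are costly. Its constants $\delta$ and $\gamma$ do not depend on the error $\zeta$, and this will allow us to detect exponentially small losses.

\begin{lemma}\label{lem:local}
There are constants $\delta,\gamma\in(0,1/2]$ and a stopping time $\rho$ with the following property. For every $\zeta>0$, there are a date $t$ and an event $\Gamma\in\F_t$ of positive probability on which $t<\rho$ and:

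\noindent(i) for all $s,s'\in[t,\rho)$,
\[
M_s-Z_s\ge\kappa(G_s+2\delta),\qquad G_{s'}\le G_s+2\delta;
\]
(ii) for every $\pi\in\T_{[t,T]}$, we have $\E(\Phi(\pi)\,|\,\F_t)\le W_t+\zeta$, where
\[
\Phi(\pi):=W_{\pi\wedge\rho}+\gamma\xi\,\I_{\{\pi\ge\rho\}}.
\]
\end{lemma}

\begin{proof}
Since $\alpha<\alpha^*$, there are a stopping time $\rho_0$ and $\delta\in(0,1/2]$ such that $W$ is not a submartingale on $[\rho_0,\bar\rho]$, where
\[
\bar\rho:=\inf\{s\ge\rho_0:W_s\le L^\alpha_s+4\delta\}.
\]
Put $e:=L^1-L^\alpha$ and define
\begin{align*}
\rho_{2k+1}&:=\bar\rho\wedge\inf\{s\ge\rho_{2k}:W_s\le L^1_s+\delta\},\\
\rho_{2k+2}&:=\bar\rho\wedge\inf\big\{s\ge\rho_{2k+1}:|e_s-e_{\rho_{2k+1}}|\vee|G_s-G_{\rho_{2k+1}}|\ge\delta\big\}.
\end{align*}
As $e$ and $G$ are c\`adl\`ag, almost surely $\rho_k=\bar\rho$ for all large $k$. If $W$ were a submartingale on every $[\rho_k,\rho_{k+1}]$, it would be one on $[\rho_0,\bar\rho]$, by telescoping and dominated convergence. It is a submartingale on each $[\rho_{2k},\rho_{2k+1}]$, being a submartingale off $L^1$. Hence there are an integer $k$ and stopping times $\rho_{2k+1}\le\rho'\le\rho\le\rho_{2k+2}$ with $\E W_{\rho'}>\E W_\rho$.

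On $\{\rho'<\rho\}$ we have $\rho_{2k+1}<\bar\rho$, so $L^\alpha+4\delta<W\le L^1+\delta$ at time $\rho_{2k+1}$. Thus $e_{\rho_{2k+1}}>3\delta$, and $e>2\delta$ on $[\rho',\rho)$. By \eqref{eq:barriers}, on this interval
\[
2\delta<e=(1-\alpha)(M-Z)-\alpha G .
\]
Also, $G$ oscillates by at most $2\delta$ there. So the inequalities in (i) hold on $[\rho',\rho)$.

Choose $\gamma\in(0,1/2]$ with $\E W_{\rho'}>\E(W_\rho+\gamma\xi)$. Let $v$ be the supremum of $\E\Phi(\pi)$ over stopping times $\pi\ge\rho'$. Then $v\ge\E W_{\rho'}>\E\Phi(T)$. Since $s\mapsto\Phi(s)$ is right-continuous and dominated, there is a maximising sequence $(\pi_m)$ of stopping times taking finitely many values. The bound $|\Phi(\pi_m)-\Phi(T)|\le3\xi\I_{\{\pi_m<\rho\}}$ shows that $\liminf_m\P(\pi_m<\rho)>0$. Given $\zeta>0$, some member $\hat\pi$ of the sequence therefore satisfies
\begin{equation}\label{eq:near}
v<\E\Phi(\hat\pi)+\zeta\,\P(\hat\pi<\rho).
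\end{equation}

For each value $t$ of $\hat\pi$, let $\Psi_t:=\esssup_{\pi\in\T_{[t,T]}}\E(\Phi(\pi)\,|\,\F_t)$. This family of conditional expectations is directed upwards. Pasting stopping times on the events $\{\hat\pi=t\}$ therefore gives $\E\Psi_{\hat\pi}\le v$. Moreover, $\Psi_{\hat\pi}\ge\E(\Phi(\hat\pi)\,|\,\F_{\hat\pi})$, and the right side equals $W_{\hat\pi}$ on $\{\hat\pi<\rho\}$. If $\Psi_{\hat\pi}>W_{\hat\pi}+\zeta$ held almost surely on that event, \eqref{eq:near} would fail. So for some $t$, the event
\[
\Gamma:=\{\hat\pi=t<\rho,\ \Psi_t\le W_t+\zeta\}
\]
has positive probability. On it, (ii) holds by definition and (i) holds because $\rho'\le t$.
\end{proof}

For a mixed strategy $\tau$ with device $\mu$, define the progressively measurable processes
\[
J_s:=\mu(\tau=s),\qquad Q_s:=\mu(\tau>s),\qquad K_s:=\mu(\tau<s,\ X_\tau>Y_\tau).
\]
Suppose that the min-player stops at $s$. He obtains a tie on outcomes of mass $J_s$. Among the other outcomes, he pays more than the current value of $M$ only on those counted by $K_s$ and, if $X_s\le Y_s$, by $Q_s$. The next definition compares these masses.

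\begin{definition}
Let $\ell>0$. Along a given path, a date $s$ is \emph{exposed} if
\begin{equation}\label{eq:exposed}
\kappa J_s>K_s+Q_s\I_{\{X_s\le Y_s\}}+\ell .
\end{equation}
The strategy $\tau$ is \emph{$\ell$-vulnerable} if, almost surely, every $u\in[0,T]$ with no exposed date in $[0,u)$ satisfies
\begin{equation}\label{eq:vulnerable}
K_u+\ell\le\gamma\,\mu(\tau\ge u).
\end{equation}
\end{definition}

A vulnerable strategy either offers the opponent a profitable tie or leaves too much mass waiting. In the subgame of Lemma \ref{lem:local}, both lead to a loss.

\begin{lemma}\label{lem:intercept}
If every strategy in $\cC$ is $\ell$-vulnerable, then $\Lambda(\cC)\ge2\delta\ell$.
\end{lemma}

\begin{proof}
Fix $\zeta>0$ and take $t,\Gamma$ from Lemma \ref{lem:local}. We replace $\rho$ by $\rho\vee t$, which changes nothing on $\Gamma$. Let $\tau\in\cC$ have device $\mu$, with $\tau\ge t$. Each path has finitely many exposed dates, since $J_s>\ell/\kappa$ at each of them. Let $\pi$ be the first one, or $T$ if there is none. By the d\'ebut theorem, $\pi\in\T_{[t,T]}$.

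Take $\hat\si$ and $\eta$ from \eqref{eq:hold}. Let the min-player reply with the mixed strategy $\si$ equal to $\pi$ on $\{\pi<\rho\}$ and to $\hat\si$ elsewhere. For an outcome $a$, put $\pi_a:=\tau(a)\wedge\pi$. On $\{\pi_a<\rho\}$, the payoff is $R(\tau(a),\pi)$. On the complement, which belongs to $\F_\rho$, it is $\bar R(\tau(a)\vee\rho,\hat\si)$. Hence \eqref{eq:hold} gives
\begin{equation}\label{eq:split}
\E\big(\bar R(\tau(a),\si)\,|\,\F_t\big)\le\E\big(\Phi(\pi_a)+d(a)+\eta\,|\,\F_t\big),
\end{equation}
where
\[
d(a):=\big(R(\tau(a),\pi)-W_{\pi_a}\big)\I_{\{\pi_a<\rho\}}-\gamma\xi\,\I_{\{\pi_a\ge\rho\}}.
\]
Since $W\ge M$, we have
\[
X-W\le G\,\I_{\{X>Y\}},\qquad Y-W\le G\,\I_{\{X\le Y\}},\qquad Z-W\le-(M-Z).
\]
We use these inequalities to bound the average of $d$ on $\Gamma$.

\noindent(a) On $\Gamma\cap\{\pi<\rho\}$, the date $\pi$ is exposed. By Lemma \ref{lem:local}(i) and \eqref{eq:exposed},
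\[
\int d(a)\,\mu(da)\le(G_\pi+2\delta)\big(K_\pi+Q_\pi\I_{\{X_\pi\le Y_\pi\}}-\kappa J_\pi\big)\le-2\delta\ell .
\]
(b) On $\Gamma\cap\{\pi\ge\rho\}$, no date before $\rho$ is exposed. By $G\le\xi$ and \eqref{eq:vulnerable},
\[
\int d(a)\,\mu(da)\le\xi\big(K_\rho-\gamma\,\mu(\tau\ge\rho)\big)\le-\xi\ell\le-2\delta\ell .
\]

Now integrate \eqref{eq:split} in $a$ and apply Lemma \ref{lem:local}(ii) to each $\pi_a$. Letting $\E\eta\to0$, we obtain
\[
\essinf_{\si'\in\T_{[t,T]}}\E\big(\bar R(\tau,\si')\,|\,\F_t\big)\le W_t+\zeta-2\delta\ell\quad\text{on }\Gamma .
\]
Neither $t$ nor $\Gamma$ depends on $\tau$, so the same bound holds for $\lV_t(\cC)$. Thus $\Lambda(\cC)\ge2\delta\ell-\zeta$ for every $\zeta>0$.
\end{proof}

It remains to check vulnerability, which can be done one path at a time.

\begin{lemma}\label{lem:vulnerable}
(i) Every strategy in $\cN_n$ is $\ell$-vulnerable for $\ell=\gamma\alpha^n/2$.

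\noindent(ii) If $\theta_\infty(\mu)<\alpha$, there is $\ell>0$ such that every strategy in $\cM_\mu$ is $\ell$-vulnerable.

\noindent(iii) If $X\le Y$ and $c_\alpha(\mu)>c>0$, then every strategy in $\cM_\mu$ is $\ell$-vulnerable for $\ell=\gamma c$.
\end{lemma}

\begin{proof}
In each part we consider a path and a date $u$ with no exposed date in $[0,u)$.

\noindent(i) Put $x_s:=K_s+\ell$ and $y_s:=x_s+\mu(\tau\ge s)$, so that $x_0/y_0\le\ell$. These functions change only immediately after dates with $J_s>0$, of which there are at most $n$. Let $s<u$ be such a date, and note that $1+1/\kappa=1/\alpha$.

If $X_s>Y_s$, then $\kappa J_s\le x_s$. Hence $x_{s+}=x_s+J_s\le x_s/\alpha$, while $y_{s+}=y_s$. If $X_s\le Y_s$, then $\kappa J_s\le x_s+Q_s=y_{s+}$. Hence $y_s=y_{s+}+J_s\le y_{s+}/\alpha$, while $x_{s+}=x_s$.

In both cases the ratio $x/y$ is multiplied by at most $1/\alpha$. Therefore $x_u/y_u\le\ell\alpha^{-n}=\gamma/2$. This gives $x_u\le\gamma(y_u-x_u)$, which is \eqref{eq:vulnerable}.

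\noindent(ii) Call an index $k$ \emph{thin} if the number
\begin{equation}\label{eq:thin}
\kappa p_k-r_k=\frac{\alpha r_{k-1}-r_k}{1-\alpha}
\end{equation}
is positive. There are thin indices $i\le j$ with $r_j<\gamma p_i$. Indeed, if $\mu$ has finite support, let both be the index of its last atom. Otherwise $\theta_\infty(\mu)<\alpha$ provides infinitely many thin indices and forces $r_k\to0$. Choose
\[
0<\ell<\min\{\kappa p_i-r_i,\ \kappa p_j-r_j,\ \gamma p_i-r_j\}.
\]

Suppose that one of $a_1,\dots,a_j$ stops before $u$ at a date where $X>Y$. At the first such date $s$, we have $J_s\ge p_j$ and $K_s\le r_j$, so $s$ is exposed. This is impossible, and therefore $K_u\le r_j$.

Suppose next that all of $a_1,\dots,a_i$ stop before $u$, the last of them at $s$. By the previous paragraph, none of them is counted in $K_s$, and clearly none is counted in $Q_s$. These two quantities count disjoint sets of outcomes, so $K_s+Q_s\le r_i$. As $J_s\ge p_i$, the date $s$ is exposed, which is again impossible. Hence $\mu(\tau\ge u)\ge p_i$, and
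\[
K_u+\ell\le r_j+\ell\le\gamma p_i\le\gamma\,\mu(\tau\ge u).
\]

\noindent(iii) Here $K=0$. Choose $i$ with $\alpha r_{i-1}-r_i>c$. Then $p_i>c$, and $\kappa p_i-r_i>\ell$ by \eqref{eq:thin}. If all of $a_1,\dots,a_i$ stopped before $u$, the last of their dates would be exposed, as in (ii). So $\gamma\,\mu(\tau\ge u)\ge\gamma p_i>\ell$.
\end{proof}

\begin{proposition}\label{prop:nec}
(i) For each $\alpha\in(0,\alpha^*)$ there is $C>0$ such that $\Lambda(\cN_n)\ge C\alpha^n$ for all $n\ge1$.

\noindent(ii) If $\theta_\infty(\mu)<\alpha^*$, or if $X\le Y$ and $\theta(\mu)<\alpha^*$, then $\Lambda(\cM_\mu)>0$.

\noindent(iii) If $X\le Y$ and $h<g(\alpha^*)$, then $\Lambda(\cE_h)>0$.
\end{proposition}

\begin{proof}
Each part follows from Lemma \ref{lem:intercept}. For (i), use Lemma \ref{lem:vulnerable}(i), which gives $C=\delta\gamma$. For (ii), choose $\alpha$ strictly between the relevant thickness and $\alpha^*$, and use Lemma \ref{lem:vulnerable}(ii) or (iii). For (iii), choose $\alpha\in(0,\alpha^*)$ with $g(\alpha)>h$. Lemma \ref{lem:devices}(ii) provides a single constant $c$ for all devices of entropy at most $h$, and Lemma \ref{lem:vulnerable}(iii) applies with this constant.
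\end{proof}

Putting the two directions together, we arrive at the main result.

\begin{theorem}\label{thm:main}
Let $X,Y,Z$ be adapted c\`adl\`ag processes on $[0,T]$, dominated by an integrable variable, with $X_T=Y_T=Z_T$. Let $(\alpha^*,\beta^*)$ be the least pair satisfying Assumption \ref{ass}.

\noindent(i) Property \eqref{eq:property} holds for $(\cM_\mu,\cM_\nu)$ if $\theta(\mu)\ge\alpha^*$ and $\theta(\nu)\ge\beta^*$, and only if $\theta_\infty(\mu)\ge\alpha^*$ and $\theta_\infty(\nu)\ge\beta^*$.

\noindent(ii) Suppose that $\mu$ and $\nu$ are regular, or that $X\le Y$. Then \eqref{eq:property} holds for $(\cM_\mu,\cM_\nu)$ if and only if
\[
X\wedge Y\le V^{\theta(\mu),\theta(\nu)}\le X\vee Y .
\]

\noindent(iii) For each $n\ge1$, property \eqref{eq:property} holds for $(\cN_n,\cN_n)$ if and only if all subgames have a value in pure strategies.

\noindent(iv) Suppose that $D^*$ is bounded, and let $\Delta_n:=\sup_t\|\uV_t(\cN_n)-\lV_t(\cN_n)\|_\infty$. Then
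\[
\Delta_n\le\big(b_n(\alpha^*)+b_n(\beta^*)\big)\|D^*\|_\infty
\qquad\text{and}\qquad
\lim_{n\to\infty}\Delta_n^{1/n}=\alpha^*\vee\beta^* .
\]

\noindent(v) Suppose that $X\le Y$. Then \eqref{eq:property} holds for $(\cE_h,\cE_{h'})$ if and only if $h\ge g(\alpha^*)$ and $h'\ge g(\beta^*)$.

\noindent Whenever \eqref{eq:property} holds, the value process is $W$.
\end{theorem}

\begin{proof}
By \eqref{eq:sandwich}, property \eqref{eq:property} holds if and only if both $\Lambda(\cC)$ and the symmetric loss of the min-player vanish. The value is then $W$. We may thus treat the players separately.

Parts (i) and (ii) follow from \eqref{eq:upper}, Proposition \ref{prop:nec}(ii) and Lemma \ref{lem:thresholds}(ii). Applied to Dirac devices, they show that all subgames have a pure value if and only if $\alpha^*=\beta^*=0$. Together with Proposition \ref{prop:nec}(i), this proves (iii).

The inequality in (iv) follows from \eqref{eq:upper} and Lemma \ref{lem:devices}(i). Since $b_n(\alpha)\le\alpha^n$, it gives $\limsup_n\Delta_n^{1/n}\le\alpha^*\vee\beta^*$. By \eqref{eq:sandwich}, $\Delta_n$ is at least the loss of either player, so Proposition \ref{prop:nec}(i) gives the matching lower limit.

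In (v), sufficiency follows from (i) applied to the geometric devices with ratios $\alpha^*$ and $\beta^*$. Necessity is Proposition \ref{prop:nec}(iii).
\end{proof}

\begin{remark}
The inequality in (iv) is attained for every $n$. In Example \ref{ex:constant}, take $(X,Y)=(\lambda,1)$ and $w=0$. Let $\tau$ use the dates $s_1<\dots<s_k$ with $k\le n$, and put $q_0=1$ and $q_i=\mu(\tau>s_i)$. The reply $s_i$ yields the payoff $\lambda-(\lambda q_{i-1}-q_i)$. Since
\[
\sum_{i=1}^k\lambda^{k-i}(\lambda q_{i-1}-q_i)=\lambda^k,
\]
some reply causes a loss of at least $b_k(\lambda)\ge b_n(\lambda)$. Hence $\Delta_n=b_n(\lambda)$. For $\lambda=1/2$, every bound $n$ on the number of dates leaves the gap $1/(2^{n+1}-2)$. Yet two bits of entropy close the gap, since $g(1/2)=2\log2$, and no smaller amount does.
\end{remark}

\begin{remark}\label{rem:irregular}
Without $X\le Y$, the theorem does not decide the range $\theta(\mu)<\alpha^*\le\theta_\infty(\mu)$. In the interior of this range, the answer is not determined by $\mu$ and the thresholds. To see this, let $\theta(\mu)<\lambda<\theta_\infty(\mu)$ in Example \ref{ex:constant}. For $(X,Y)=(\lambda,1)$, part (ii) shows that $\Lambda(\cM_\mu)>0$.

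For $(X,Y)=(1,\lambda)$, choose $k$ such that $r_i\ge\lambda r_{i-1}$ for all $i>k$. In the game starting at $t<T$, let $a_1,\dots,a_k$ stop at $T$. Let every other outcome $a$ stop at $T-(T-t)\phi(a)$, with $\phi$ as in the proof of Proposition \ref{prop:suff}. By \eqref{eq:frozen}, any reply before $T$ pays at least $\lambda$. The reply $T$ pays $r_k+(1-r_k)w$. As $r_k>0$, this is also at least $\lambda$ when $w$ is close to $\lambda$. For such $w$ we have $\Lambda(\cM_\mu)=0$, although the thresholds are unchanged.
\end{remark}

\begin{remark}
Part (iii) needs both continuous time and the requirement on all subgames. In discrete time, the one-period game with $X_0=Y_0=1$, $Z_0=0$ and terminal payoff $0$ is matching pennies, where fair coins create a value.

For a single starting date, take a trivial filtration, $T=2$ and terminal payoff $0$. Let $(X,Y,Z)$ equal $(0,1/2,0)$ on $[0,1)$ and $(1,1,0)$ on $[1,2)$. At time $0$, the pure lower and upper values are $0$ and $1/2$. A fair coin choosing between the dates $1$ and $3/2$ guarantees $1/2$ to the max-player. So this one subgame acquires a value, while those starting in $[1,2)$ do not.
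\end{remark}

\end{document}
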